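\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Br}{\overline{\mathrm{Br}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tmin}{\underline{\tau}}
\newcommand{\tmax}{\overline{\tau}}

\title{Equilibrium Selection and Second-order Accuracy of\\ Decentralized $Q$-Learning in Zero-sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the radically uncoupled $Q$-learning dynamics of Sayin, Zhang, Leslie, Ba\c{s}ar and Ozdaglar for discounted zero-sum Markov games. Their theorem bounds the error of the value estimates, and the exploitability of the time-averaged strategies, by $O(\tau)$ at temperature $\tau$. For the same update rule we show that the value error is $O(\tau^2\log(1/\tau))$. We also show that the strategies actually played stay within $O(\tau\log(1/\tau))$ of one particular Nash equilibrium, the one of maximum entropy at every state. Both orders are attained. At a small fixed temperature, the iterates converge to a single point at a polynomial rate. With a vanishing temperature, exact convergence needs only that the states communicate. The results hold almost surely, for every discount factor, and allow the players different step sizes and temperatures.
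\end{abstract}

\section{Introduction}

Reinforcement learning agents often operate next to other learners whose actions and rewards they cannot see. Markov games \cite{shapley} are the standard model of such interactions. Since each agent's adaptation changes the environment of the other, two questions arise. Does simple, self-interested learning lead to an equilibrium? If there are many equilibria, which one emerges?

Sayin et al.\ \cite{source} answered the first question for zero-sum games, with a two-timescale extension of individual $Q$-learning \cite{lc}. If the temperature tends to $\tau$, their value estimates and time-averaged strategies are asymptotically $O(\tau)$-accurate. Their theorem does not describe the strategies actually played or identify a limiting equilibrium. It gives exact convergence only when every state is reached whatever the players do.

One feature of the dynamics makes a finer analysis difficult. The players act on an entropy-regularized objective but update their values without the entropy term. Hence they are not solving a regularized zero-sum Markov game. The induced value operator need not be a contraction, and it can have several fixed points even with one player \cite{al}.

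\medskip\noindent\textbf{Contributions.} We determine the low-temperature behavior of this dynamics, with the update rule unchanged.
\begin{itemize}
\item \emph{Second-order accuracy.} The value error is $O(\tau^2\log(1/\tau))$ instead of $O(\tau)$.
\item \emph{Equilibrium selection.} The last iterate is within $O(\tau\log(1/\tau))$ of the statewise maximum-entropy equilibrium. Neither this order nor the previous one can be improved.
\item \emph{Convergence to a point.} At a small fixed temperature the logit equilibrium of the Markov game is unique, and strategies and values converge to it polynomially fast.
\item \emph{Weaker conditions on the game and the players.} Exact convergence holds under the reachability condition for which \cite{source} obtains only approximate convergence. The ratios of the two players' step sizes may be unbounded, with no restriction on the discount factor.
\end{itemize}

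Other algorithms achieve polynomial last-iterate rates for the duality gap under uniform reachability, the best we know being $\widetilde O(k^{-1/4})$ \cite{cai,zhang}. We do not improve that rate, and \S\ref{sec:ex} shows that the present dynamics cannot. Those guarantees do not identify a limiting equilibrium, and they cover neither merely communicating games nor player-dependent schedules. Appendix~\ref{app:rel} gives further comparisons and credits.

\medskip\noindent\textbf{Organization.} We recall the dynamics in \S\ref{sec:model}, state the results in \S\ref{sec:main}, show their sharpness in \S\ref{sec:ex}, and conclude in \S\ref{sec:end}. The proofs are in the appendices.

\medskip\noindent\textbf{Notations.} Superscripts on vectors, matrices and step sizes name the player, and $-i$ is the opponent of $i$. Temperatures carry the player as a subscript. We write $\|\cdot\|$ for the largest absolute entry, $H$ for entropy, $\KL$ for relative entropy and $\Delta(A)$ for the simplex over $A$.

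\section{Zero-sum Markov Games and Decentralized $Q$-learning}\label{sec:model}

The game has a finite state set $S$, finite action sets $A^i_s$, mean rewards $r^2_s=-r^1_s$, a transition kernel $p$ and a discount factor $\gamma\in[0,1)$. Realized rewards may be random and lie in $[-R,R]$. Put $D=R/(1-\gamma)$ and $\xi=\max_s\log(|A^1_s||A^2_s|)$, and assume $\xi>0$. Let $v^i_\pi$ be the discounted payoff of a stationary profile $\pi$, and let $v_*=(v^1_*,v^2_*)$ be the equilibrium values. The duality gap is
\[
\Gap(\pi)=\max_s\Big[\max_{\mu}v^1_{\mu,\pi^2}(s)-\min_\mu v^1_{\pi^1,\mu}(s)\Big].
\]
A value error $e=(e^1,e^2)\in\mathbb R^S\times\mathbb R^S$ induces at state $s$ the stage game $G_s(e)$ with payoff matrices
\[
G^i_s(e)[a^i,a^{-i}]=r^i_s(a^1,a^2)+\gamma\sum_{s'}p(s'|s,a^1,a^2)\big(v^i_*(s')+e^i(s')\big)-v^i_*(s).
\]
By Shapley's theorem \cite{shapley}, $G_s:=G_s(0)$ is a zero-sum game of value zero, and optimal strategies of these games form a stationary Nash equilibrium. Define
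\[
g^i_s(x)=\max_b\,(G^{-i}_sx)[b]\ge0,\qquad X^i_s=\{x\in\Delta(A^i_s):g^i_s(x)=0\}.
\]
The \emph{maximum-entropy equilibrium} $\pi_*$ is given by $\pi^i_{*,s}=\operatorname{argmax}_{x\in X^i_s}H(x)$.

The smoothed best response is $\Br(q,t)[a]\propto\exp(q[a]/t)$. For temperatures $\tau=(\tau_1,\tau_2)$, a \emph{logit equilibrium} \cite{mp} of $G_s(e)$ is a pair with $x^i=\Br(G^i_s(e)x^{-i},\tau_i)$. A logit equilibrium of the Markov game is a profile $\pi$ such that each $\pi_s$ is a logit equilibrium of $G_s(v_\pi-v_*)$. Both kinds exist by Brouwer's theorem.

\subsection{The Learning Dynamics}

Player $i$ keeps estimates $\hat q^i_{s,k}\in\mathbb R^{A^i_s}$ and $\hat v^i_{s,k}\in\mathbb R$, with initial entries in $[-D,D]$. At stage $k\ge1$, let $c_{s,k}$ be one plus the number of earlier visits to $s$. Her current strategy is
\[
\pi^i_{s,k}=\Br\big(\hat q^i_{s,k},\tau_i(c_{s,k})\big).
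\]
With $s=s_k$ and $c=c_{s,k}$, she draws $a\sim\pi^i_{s,k}$, sees her reward $r^i_k$ and the next state, and sets
\begin{align}
\hat q^i_{s,k+1}[a]&=\hat q^i_{s,k}[a]+\min\Big\{1,\frac{\alpha^i_{s,c}}{\pi^i_{s,k}[a]}\Big\}\big(r^i_k+\gamma\hat v^i_{s_{k+1},k}-\hat q^i_{s,k}[a]\big),\label{eq:q}\\
\hat v^i_{s,k+1}&=\hat v^i_{s,k}+\beta^i_{s,c}\big(\pi^i_{s,k}\cdot\hat q^i_{s,k}-\hat v^i_{s,k}\big).\label{eq:v}
\end{align}
All other entries stay as they are. This is the rule of \cite{source}, except that the deterministic schedules may depend on the player, and the step sizes also on the state.

\section{Convergence Results}\label{sec:main}

\begin{assumption}\label{as:step}
Each step-size sequence $\lambda_c\in(0,1]$ satisfies $\lambda_{c+1}/\lambda_c=1+O(1/c)$. There are $0<\rho_1\le\rho_2<\rho_3$ such that $c^{-\rho_2}\le\alpha^i_{s,c}\le c^{-\rho_1}$ and $\beta^i_{s,c}\le c^{-\rho_3}$ for all $i,s$ and large $c$. Moreover, one of the following holds:
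\begin{enumerate}
\item[(a)] for some $\rho_4<1$, we have $\beta^i_{s,c}\ge c^{-\rho_4}$ for all $i,s$ and large $c$;
\item[(b)] $\beta^1_{s,c}=\beta^2_{s,c}$ and $\liminf_c c\beta^1_{s,c}>0$ for all $s$.
\end{enumerate}
\end{assumption}

Draw an edge $s\to s'$ if $p(s'|s,a^1,a^2)>0$ for some action pair. The game is \emph{communicating} if this graph is strongly connected, which is Assumption 2-i of \cite{source}. It is \emph{uniformly reachable} if there are $n_0$ and $p_0>0$ such that, from any state and however the players act, each state is visited within $n_0$ stages with probability at least $p_0$. This is the form in which \cite{source} uses its Assumption 2'-i.

\begin{assumption}\label{as:temp}
Each $\tau_i(c)>0$ is non-increasing, and $\tau_i(c)\log c$ is eventually non-decreasing. With $\Lambda=\min_i\lim_c\tau_i(c)\log c$, one of the following holds:
\begin{enumerate}
\item[(a)] the game is communicating and $\Lambda=\infty$;
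\item[(b)] the game is uniformly reachable and $\Lambda>4D/\rho_1$.
\end{enumerate}
\end{assumption}

All three families of schedules exhibited in \cite{source} meet these conditions, including $\beta_c=1/c$. The hypotheses of \cite{source} also admit some irregular sequences that ours exclude. Case (a) allows vanishing temperatures such as $\tau_i(c)=(1+\log c)^{-1/2}$.

\begin{proposition}\label{prop:visit}
The estimates remain in $[-D,D]$. Under Assumption~\ref{as:temp}, with probability one, for every $\zeta>0$ and all large $k$, each state is visited during $[k,k+k^\zeta]$. In particular $c_{s,k}=k^{1-o(1)}$ and $\tau_i(c_{s,k})/\tau_i(k)\to1$.
\end{proposition}

For a pair $\tau$ with larger entry $\tmax$ and smaller entry $\tmin$, set
\[
\ell=\log(3+1/\tmin),\qquad \eta=\tmax\,\ell,\qquad\theta=\tau_1\tau_2\,\ell=\eta\,\tmin .
\]
We write $\tmax_k,\eta_k,\theta_k$ for the values at $\tau(k)=(\tau_1(k),\tau_2(k))$.

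\begin{theorem}\label{thm:main}
There are $\eta_0>0$ and $C<\infty$, depending only on the game, with the following property. Let Assumptions~\ref{as:step} and~\ref{as:temp} hold, and let $\limsup_k\eta_k\le\eta_0$.
\begin{enumerate}
\item[(i)] With probability one, for all large $k$,
\[
\|\hat v_k-v_*\|\le C\theta_k,\qquad\|\pi_k-\pi_*\|\le C\eta_k,\qquad\Gap(\pi_k)\le\frac{3\xi\,\tmax_k}{1-\gamma}.
\]
In particular, $\hat v_k\to v_*$ and $\pi_k\to\pi_*$ if $\eta_k\to0$.
\item[(ii)] Suppose that $\tau(k)\to\tau(\infty)$ with both limits positive. Then the Markov game has a unique logit equilibrium $\pi_\infty$ at $\tau(\infty)$, and $(\pi_k,\hat v_k)\to(\pi_\infty,v_{\pi_\infty})$ with probability one. If the temperatures converge at a polynomial rate, the error is almost surely $O(k^{-\zeta})$ for some $\zeta>0$.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. Smoothing seems to cost each player an amount of order $\tau$. Compared with $\pi^i_{*,s}$, however, it costs at most $\tau$ times her \emph{excess} entropy. Her average strategy is nearly optimal, and $\pi^i_{*,s}$ has the largest entropy among optimal strategies, so the excess is itself small. This bounds each value error from below at second order. The zero-sum structure turns the two lower bounds into upper bounds. The stage games are then much closer than $\tau$ to zero-sum, which stabilizes the last iterate and makes the value operator a local contraction.

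The constants must depend on the game: a single player with two actions whose rewards differ by $\tau$ loses a constant multiple of $\tau$. The same proof gives explicit first-order bounds at all temperatures.

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{as:step} and~\ref{as:temp}, almost surely $\limsup_k\|\hat v_k-v_*\|/\tmax_k\le K\xi$, where $K$ depends only on $|S|$ and $\gamma$. Under Assumption~\ref{as:step}(b), one can take $K=2/(1-\gamma)$, and almost surely
\[
\limsup_k\frac{\Gap(\pi_k)}{\tmax_k}\le\frac{(2+6\gamma)\,\xi}{(1-\gamma)^2}.
\]
\end{theorem}

The corresponding factors in \cite[Theorem 1]{source} exceed $2/(1-\gamma)^2$ and $(4+8\gamma)/(1-\gamma)^2$, and the latter applies to averaged strategies. The next corollary treats arbitrary transitions and stationary opponents.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:step} hold and let $\eta_k\to0$.
\begin{enumerate}
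\item[(i)] In an arbitrary game, with temperatures as in Assumption~\ref{as:temp}(a), the play almost surely enters a closed strongly connected set of states. On that set, $\pi_k\to\pi_*$ and $\hat v_k\to v_*$.
\item[(ii)] Let Assumption~\ref{as:temp} hold, and let player $-i$ use a fixed, fully mixed stationary strategy instead of learning. Almost surely, $\hat v^i_k$ converges to the best-response value and $\pi^i_{s,k}$ converges to the uniform distribution on the best-response actions at $s$.
\end{enumerate}
\end{corollary}

\section{An Illustrative Example}\label{sec:ex}

All three orders in Theorem~\ref{thm:main}(i) are attained. Take one state, $\gamma=0$, a common vanishing temperature $\tau$, and
\[
r^1=\begin{pmatrix}1/3&0\\-2/3&0\end{pmatrix}.
\]
If $x$ and $y$ are the probabilities of the first row and the first column, player 1 receives $y(x-2/3)$. The value is $0$, and the equilibria are the pairs with $x\ge2/3$ and $y=0$. Thus $\pi_*$ is $(2/3,0)$. The logit equations are
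\[
\tau\log\frac{x}{1-x}=y,\qquad\tau\log\frac{1-y}{y}=x-\frac23 .
\]
By Lemma~\ref{lem:logit} below, $x\to2/3$ as $\tau\to0$. Therefore $y\sim\tau\log2$ and $x-2/3\sim\tau\log(1/\tau)$, and the payoff is asymptotic to $\theta\log2$. The play follows these solutions up to polynomially small errors (Lemma~\ref{lem:track}). Also, $\hat v^1_k$ is, up to such errors, a weighted average of the payoffs since stage $\sqrt k$, by \eqref{eq:bal}, \eqref{eq:slow} and $\liminf c\beta^1_{s,c}>0$. Since $\theta_k$ is non-increasing here, almost surely
\[
\liminf_k\frac{\hat v^1_k}{\theta_k}\ge\log2,\qquad\frac{\|\pi_k-\pi_*\|}{\eta_k}\to1,\qquad\frac{\Gap(\pi_k)}{\tmax_k}\to\frac{\log2}{3}.
\]

\section{Concluding Remarks}\label{sec:end}

At low temperature, decentralized $Q$-learning selects the maximum-entropy equilibrium and estimates its value to second order, although no player observes the other. Two limitations remain. Both players' $Q$-updates must be faster than both value updates. Also, our constant for unequal value step sizes is doubly exponential in $|S|$, and we do not know its true size.

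\appendix

\section{Related Work}\label{app:rel}

\textbf{Payoff-based learning.} For zero-sum matrix games at a fixed temperature, convergence of the played strategies is due to Leslie and Collins \cite{lc}. For Markov games, Chen et al.\ \cite{chen} prove finite-sample bounds for a variant with nested loops and an additional policy iterate, with a smoothing bias of order $\tau$. Ouhamma and Kamgarpour \cite{ok} reach approximate equilibria under weak reachability with a different regularizer.

\textbf{Unequal step sizes.} Sayin and Cetiner \cite{sc} treat fictitious play when $\gamma$ is at most the product of the limiting step-size ratios. Arslantas et al.\ \cite{ayys} include the present dynamics, for comparable step sizes and small enough $\gamma$.

\textbf{Techniques.} Maximum-entropy solutions are familiar in static problems, such as penalized linear programs \cite{csm} and matrix games \cite{bal}. Here the additional difficulty is that value errors of order $\tau$ could change which equilibrium is selected. We use the smoothed maximum as a potential, as \cite{source} does, and a relative-entropy Lyapunov function, as \cite{lps} does. Bounding the values from below first, and weighting the players by their step sizes, are ideas from \cite{sc}. Lemma~\ref{lem:slow} is inspired by the analysis of cut-balanced consensus in \cite{ht}.

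\section{Proof of Proposition~\ref{prop:visit}}

The updates are convex combinations and $R+\gamma D=D$, so the estimates stay in $[-D,D]$. Since $c_{s,k}\le k$,
\begin{equation}\label{eq:floor}
\pi^i_{s,k}[a]\ge|A^i_s|^{-1}\exp(-2D/\tau_i(k)).
\end{equation}
In case (a) this bound is $k^{-o(1)}$. By following a shortest path, the play then reaches any given state within $|S|$ stages with conditional probability at least $k^{-o(1)}$. In case (b) it does so within $n_0$ stages with probability at least $p_0$. For $\zeta\in(0,1)$, a state is therefore missed during $[k,k+k^\zeta]$ with probability at most $\exp(-k^{\zeta-o(1)})$. Apply the Borel--Cantelli lemma for each rational $\zeta$. The last claim follows from
\begin{equation}\label{eq:tau}
1\le\tau_i(c)/\tau_i(k)\le\log k/\log c\qquad\text{for large }c\le k.
\end{equation}

\section{Preliminary Results}

We use Pinsker's inequality $\KL(x\|y)\ge\frac12\|x-y\|_1^2$ and the Azuma--Hoeffding inequality. We also use Hoffman's bound \cite{hoff}: for each matrix $M$ there is $C_M$ such that, if $\{u:Mu\le b\}$ is nonempty, every $x$ is within $C_M\|[Mx-b]_+\|$ of it.

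Let $\Phi_t(q)=t\log\sum_a\exp(q[a]/t)$. Its gradient is $x=\Br(q,t)$, and $u^T\nabla^2\Phi_t\,u\le\|u\|^2/t$. Moreover, for every distribution $x'$,
\begin{equation}\label{eq:gibbs}
\Phi_t(q)=x\cdot q+tH(x)=x'\cdot q+tH(x')+t\,\KL(x'\|x).
\end{equation}
The following is a form of the argument in \cite{tsi}.

\begin{lemma}\label{lem:comp}
Let $\gamma'\in[0,1)$, $\delta\ge0$ and $h_n[j]\in[0,1]$, and suppose that
\[
y_{n+1}[j]\le(1-h_n[j])\,y_n[j]+h_n[j]\,(\gamma'\max y_n+\delta)\quad\text{for all }j.
\]
Call a stretch of indices a \emph{round} if $\sum h_n[j]\ge1$ over it for every $j$. Then $[\max y_n-\delta/(1-\gamma')]_+$ never increases, and each round multiplies it by at most $(1+\gamma')/2$.
\end{lemma}

\begin{proof}
Shifting $y$ reduces the claim to $\delta=0$. A bound $\max y_n\le Y$ with $Y\ge0$ persists, and it gives $y_{n+1}[j]-\gamma'Y\le(1-h_n[j])(y_n[j]-\gamma'Y)$. Over a round, $\prod(1-h_n[j])\le1/2$.
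\end{proof}

\section{Convergence Analysis: Proofs of Theorems~\ref{thm:main} and~\ref{thm:all}}

A quantity is \emph{negligible}, written $\negl$, if it is almost surely $O(k^{-\zeta})$ for some deterministic $\zeta>0$, uniformly in its other indices. Since $1/\tau_i(k)=O(\log k)$, dividing by a temperature preserves negligibility. Constants $C$ depend only on the game unless we say otherwise. All statements about the trajectory hold almost surely.

\subsection{Averaging over blocks at an intermediate timescale}

Fix $\sigma\in(\rho_2,\rho_3)$; note that $\rho_3\le1$. Let $k_1=1$ and $k_{n+1}=k_n+\lceil k_n^\sigma\rceil$, and call $[k_n,k_{n+1})$ block $n$. By Proposition~\ref{prop:visit}, it contains $N_n(s)=k_n^{\sigma-o(1)}$ visits to $s$. Put $e_n=\hat v_{k_n}-v_*$. As $\sigma<\rho_3$, we have $\hat v_k-v_*=e_n+\negl$ throughout blocks $n$ and $n+1$.

For any fixed $\sigma'<1$, the counters change by a factor $1+\negl$ over $O(k^{\sigma'})$ stages. By Assumption~\ref{as:step} and \eqref{eq:tau}, so do the step sizes and temperatures in use.

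Given $n$ and $s$, let $\alpha^i$, $\beta^i$ and $\tau=\tau^{(n,s)}$ be the parameters in force at $s$ at stage $k_n$. We call them \emph{frozen}. Let $q^i_m$ be player $i$'s $Q$-estimate at $s$ after $m$ further visits, with $v^i_*(s)$ subtracted from each entry, and let $x^i_m=\Br(q^i_m,\tau_i)$. Write $\av{\cdot}$ for the average over $0\le m<N_n(s)$, and define
\[
f^i_n(s)=\av{x^i\cdot q^i},\qquad h^i_n(s)=\beta^iN_n(s),\qquad P_n(s,s')=\av{p(s'|s,x^1,x^2)}.
\]

\begin{lemma}\label{lem:block}
For some negligible $\varrho$,
\begin{equation}\label{eq:bal}
\|\av{q^i}-G^i_s(e_n)\av{x^{-i}}\|\le\varrho,\qquad|\av{x^i\cdot q^i}-\av{x^i\cdot G^i_s(e_n)x^{-i}}|\le\varrho .
\end{equation}
Moreover, $h^i_n(s)$ is negligible, and
\begin{gather}
e^i_{n+1}(s)=e^i_n(s)+h^i_n(s)\big(f^i_n(s)-e^i_n(s)+\negl\big),\label{eq:slow}\\
f^1_n+f^2_n=\gamma P_n(e^1_n+e^2_n)+\negl,\qquad\sum_sN_n(s)P_n(s,s')=N_n(s')(1+\negl).\label{eq:flow}
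\end{gather}
\end{lemma}

This lemma and the next four are proved in \S\ref{app:tech}.

\subsection{Local analysis at the fast timescale}

The first lemma is deterministic. It is the source of the second-order bound.

\begin{lemma}\label{lem:static}
Fix $s$, $e$ and $\tau$. Let finitely many pairs with $x^i_m=\Br(q^i_m,\tau_i)$ satisfy \eqref{eq:bal}, with $e$ in place of $e_n$. Put $f^i=\av{x^i\cdot q^i}$ and $g^i=g^i_s(\av{x^i})$. Then
\begin{equation}\label{eq:crude}
f^i\ge g^{-i}+\gamma\min e^i-\tau_i\log|A^i_s|-\varrho,\qquad f^1+f^2\le\gamma\|e^1+e^2\|+2\varrho .
\end{equation}
If $\varrho\le\theta$ and $\eta$ is below a threshold depending only on the game, then
\begin{equation}\label{eq:fine}
f^i\ge\gamma\min e^i+\tau_i\av{\KL(\pi^i_{*,s}\|x^i)}-C(\theta+\eta\|e\|).
\end{equation}
\end{lemma}

A logit equilibrium of $G_s(e)$, viewed as a one-term sequence with $q^i=G^i_s(e)x^{-i}$, satisfies the hypothesis with $\varrho=0$. The next lemma shows that the play follows such an equilibrium once the stage game is close enough to zero-sum.

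\begin{lemma}\label{lem:track}
Suppose that $\|e^1_n+e^2_n\|\le\tmin$ for $\tau=\tau^{(n,s)}$, and let $x_\circ$ be a logit equilibrium of $G_s(e_n)$ at $\tau$. Then $\pi^i_{s,k}=x^i_\circ+\negl$ throughout block $n+1$.
\end{lemma}

\begin{lemma}\label{lem:logit}
Fix $L\ge1$, and let $\eta$ be below a threshold depending only on the game and $L$. For $\|e\|\le L\theta$, the game $G_s(e)$ has a unique logit equilibrium $(x^1,x^2)$. It is continuously differentiable in $(e,\tau)$, and $\|x^i-\pi^i_{*,s}\|\le C_L\eta$. On this ball, the map
\[
F(e)[i,s]=x^i\cdot G^i_s(e)x^{-i}
\]
is Lipschitz with constant $(1+\gamma)/2$.
\end{lemma}

\subsection{Global analysis at the slow timescale}

Let $J_n=\{\nu\le n:k_\nu\ge\sqrt{k_n}\}$ and $M_n=\max_{\nu\in J_n}\|e_\nu\|$. We need an elementary fact. Suppose that $u_n\ge0$, $a_n>0$, $a_\nu\le4a_n$ for $\nu\in J_n$ and large $n$, and $0\le\rho<1/4$. Then
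\begin{equation}\label{eq:sg}
u_n\le(A+o(1))a_n+(\rho+o(1))\max_{J_n}u_\nu\quad\Longrightarrow\quad\limsup_n\frac{u_n}{a_n}\le\frac{A}{1-4\rho}.
\end{equation}
Indeed, applying the hypothesis at the record times of $u_n/a_n$ shows that this ratio is bounded. One then takes upper limits. By \eqref{eq:tau}, we may take for $a_n$ any of $\tmax_{k_n}$, $\theta_{k_n}$ and $1/\log k_n$.

The last lemma converts one-sided bounds into two-sided ones.

\begin{lemma}\label{lem:slow}
There is $K_0=K_0(|S|,\gamma)$ such that, uniformly in $\delta\ge0$, if $f^i_\nu(s)\ge\gamma\min e^i_\nu-\delta$ for all $i,s$ and $\nu\in J_n$, then
\[
\|e_n\|\le K_0\delta+o(1)M_n+\negl .
\]
Under Assumption~\ref{as:step}(b), one can take $K_0=1/(1-\gamma)$, and $\|e^1_n+e^2_n\|=o(1/\log k_n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By \eqref{eq:crude}, \eqref{eq:tau} and Proposition~\ref{prop:visit}, Lemma~\ref{lem:slow} applies with $\delta=(2+o(1))\xi\tmax_{k_n}$. Then \eqref{eq:sg} gives the value bound with $K=2K_0$.

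If $g^i_s(\pi^i_s)\le g$ for all $s$, then $v^{-i}_*+g/(1-\gamma)$ is a supersolution of the Bellman equation of player $-i$ against $\pi^i$. Hence $\Gap(\pi)\le2\max_{i,s}g^i_s(\pi^i_s)/(1-\gamma)$. Apply \eqref{eq:crude} to logit equilibria of the games $G_s(e_n)$. Whenever Lemma~\ref{lem:track} applies at every state, we obtain in block $n+1$
\begin{equation}\label{eq:gap}
\Gap(\pi_k)\le\frac{2}{1-\gamma}\Big((1+o(1))\xi\tmax_k+2\gamma\|e_n\|+\gamma\|e^1_n+e^2_n\|\Big).
\end{equation}
Under Assumption~\ref{as:step}(b), $\|e^1_n+e^2_n\|$ is of smaller order than both temperatures. So \eqref{eq:gap} holds eventually, and inserting the value bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The values of $\eta$ and $\theta$ at $\tau^{(n,s)}$ are $1+o(1)$ times $\eta_k$ and $\theta_k$, for $k$ in blocks $n$ and $n+1$. For small $\eta_0$, \eqref{eq:fine} therefore lets us apply Lemma~\ref{lem:slow} with $\delta=C(\theta_{k_n}+\eta_0M_n)$. If $CK_0\eta_0\le1/8$, then \eqref{eq:sg} gives
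\[
\|e_n\|\le L\theta_{k_n}\quad\text{for all large }n,
\]
where $L$ depends only on the game and remains valid when $\eta_0$ is decreased. This is the value bound. Since $\theta=\eta\tmin$, Lemmas~\ref{lem:track} and~\ref{lem:logit} apply for small enough $\eta_0$, and they give the strategy bound. The gap bound follows from \eqref{eq:gap} once $16L\eta_0\le\xi$.

(ii) Let $\pi$ be any logit equilibrium of the Markov game at $\tau(\infty)$, and put $e=v_\pi-v_*$. Then $e^2=-e^1$, and \eqref{eq:fine} holds with $f^i=e^i(s)$. Thus $(1-\gamma)\|e\|\le C(\theta+\eta\|e\|)$. After enlarging $L$ we get $\|e\|\le L\theta$. Decrease $\eta_0$ so that Lemma~\ref{lem:logit} holds with $3L$ whenever $\eta\le2\eta_0$. Then $e$ is a fixed point of the contraction $F$. Hence $e=:e_\infty$ and $\pi=:\pi_\infty$ are unique.

By \eqref{eq:bal}, Lemma~\ref{lem:track} and the smoothness in Lemma~\ref{lem:logit},
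\[
f_n=F(e_n)+O\big(\max_s\|\tau^{(n-1,s)}-\tau(\infty)\|\big)+\negl ,
\]
with $F$ taken at $\tau(\infty)$. By \eqref{eq:slow}, Lemma~\ref{lem:comp} applies on $J_n$ to $y_\nu[i,s]=|e^i_\nu(s)-e^i_\infty(s)|$, with $\gamma'=(1+\gamma)/2$ and some $\delta\to0$. This $\delta$ is negligible if the temperatures converge polynomially.

The bound \eqref{eq:floor} now stays away from zero. So each state is reached within a bounded number of stages with conditional probability bounded below, and the martingale law of large numbers gives $c_{s,k}\ge\mu k$ eventually, for a constant $\mu>0$. Since $\liminf c\beta^i_{s,c}>0$, there is a constant $T$ such that the blocks starting in $[t,Tt)$ form a round for all large $t$. Thus $J_n$ contains at least a constant times $\log k_n$ disjoint rounds, and $\|e_n-e_\infty\|\le2\delta/(1-\gamma)+\negl$. Lemmas~\ref{lem:track} and~\ref{lem:logit} carry the convergence and its rate over to $\pi_k$.
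\end{proof}

\subsection{Proofs of Technical Lemmas~\ref{lem:block}--\ref{lem:slow}}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $k=k_n$ and choose $\kappa\in(2D/\Lambda,\rho_1/2)$. By \eqref{eq:floor}, inverse action probabilities are $O(k^\kappa)$ in blocks $n$ and $n+1$. The truncation in \eqref{eq:q} is therefore eventually inactive. At a visit to $s$ at stage $t$, the increment of $q^i$ is then $\alpha^i_{s,c_{s,t}}\phi_t$, where
\[
\phi_t[a]=\mathbf 1\{a^i_t=a\}\,\big(r^i_t+\gamma\hat v^i_{s_{t+1},t}-\hat q^i_{s,t}[a]\big)/\pi^i_{s,t}[a].
\]
Let $m$ be the index of this visit. Given the past, the mean of $\phi_t$ is
\[
\bar\phi_t=G^i_s(\hat v_t-v_*)\pi^{-i}_{s,t}-q^i_m=G^i_s(e_n)x^{-i}_m-q^i_m+\negl .
\]
Put $\omega^i_m=\min\{2,\alpha^i_{s,c_{s,t}}/\alpha^i\}(\phi_t-\bar\phi_t)$. For large $n$, throughout the two blocks,
\begin{equation}\label{eq:rec}
q^i_{m+1}-q^i_m=\alpha^i\big(G^i_s(e_n)x^{-i}_m-q^i_m+\omega^i_m+\negl\big).
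\end{equation}
Because $\alpha^ik^{2\kappa}$ is negligible, Taylor's formula gives
\begin{equation}\label{eq:phi}
\Phi_{\tau_i}(q^i_{m+1})-\Phi_{\tau_i}(q^i_m)=x^i_m\cdot(q^i_{m+1}-q^i_m)+\alpha^i\,\negl .
\end{equation}

Let $\psi_m$ be a coordinate of $\omega^i_m$, or $x^i_m\cdot\omega^i_m$. Indexed by stages, and set to zero away from $s$, it is a martingale difference sequence of size $O(k^\kappa)$. Apply Azuma--Hoeffding to each of the $O(k^2)$ subintervals of the two blocks, and then Borel--Cantelli. Eventually, the sum over any $T$ consecutive stages is $O(k^\kappa\sqrt{T\log k})$. By Proposition~\ref{prop:visit}, $M$ consecutive visits occupy at most $Mk^{o(1)}$ stages. Hence, over any $M$ consecutive visits,
\begin{equation}\label{eq:noise}
\Big|\sum\psi_m\Big|\le k^{\kappa+o(1)}\sqrt M .
\end{equation}

Average \eqref{eq:rec} and \eqref{eq:phi} over block $n$ and divide by $\alpha^i$. The left sides telescope to $O(1/(\alpha^iN_n(s)))$, which is negligible as $\sigma>\rho_2$. The noise averages are negligible as $\sigma>2\kappa$. This proves \eqref{eq:bal}. Summing \eqref{eq:v} over the block gives \eqref{eq:slow}, and $h^i_n(s)\le k^{\sigma-\rho_3+o(1)}$.

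Adding the second relation in \eqref{eq:bal} over the players gives the first one in \eqref{eq:flow}. Finally, the block contains $N_n(s')+O(1)$ transitions into $s'$. Their conditional probabilities sum to $\sum_sN_n(s)P_n(s,s')+k^\sigma\negl$. By Azuma--Hoeffding the two totals differ by $O(\sqrt{k^\sigma\log k})$, which gives the second relation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
By \eqref{eq:gibbs}, $x^i_m\cdot q^i_m\ge q^i_m[a]-\tau_i\log|A^i_s|$ for every $a$. Average, use \eqref{eq:bal} and the entrywise bound $G^i_s(e)\ge G^i_s+\gamma\min e^i$, and maximize over $a$. This gives the first inequality in \eqref{eq:crude}. The second follows from \eqref{eq:bal} because $G_s$ is zero-sum.

Now take $x'=\pi^i_{*,s}$ in \eqref{eq:gibbs}. This strategy guarantees $0$ in $G_s$, and $H$ is concave, so
\begin{equation}\label{eq:excess}
f^i\ge\gamma\min e^i-\varrho+\tau_i\av{\KL(\pi^i_{*,s}\|x^i)}-\tau_i\big(H(\av{x^i})-H(\pi^i_{*,s})\big).
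\end{equation}
On $(0,1]$, the derivative of $-t\log t$ is at most $\ell+[\log(1/t)-\ell]_+$ in absolute value. The second summand has integral $\exp(-\ell)\le\tmin$. Hence
\[
|H(x)-H(x')|\le\ell\,\|x-x'\|_1+|A^i_s|\,\tmin .
\]
By Hoffman's bound, $\av{x^i}$ is within $Cg^i$ of a point of $X^i_s$, and that point has entropy at most $H(\pi^i_{*,s})$. Therefore \eqref{eq:excess} yields
\begin{equation}\label{eq:mid}
f^i\ge\gamma\min e^i+\tau_i\av{\KL(\pi^i_{*,s}\|x^i)}-C\tau_i\ell g^i-C\theta .
\end{equation}
Add the lower bound on $f^{-i}$ from \eqref{eq:crude} and compare with the upper bound on $f^1+f^2$. This gives $(1-C\eta)g^i\le C(\tau_{-i}+\|e\|+\theta)$. For small $\eta$ we conclude that $g^i\le C(\tau_{-i}+\|e\|)$. Substituting into \eqref{eq:mid} proves \eqref{eq:fine}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We first check that exponential averages of the noise are negligible. Let $\alpha$ be either frozen step size, and let $Z$ be a geometric variable on $\{1,2,\dots\}$ with mean $1/\alpha$. For $M\le m$, \eqref{eq:noise} and Jensen's inequality give
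\begin{equation}\label{eq:exp}
\Big|\sum_{j=1}^M\alpha(1-\alpha)^{j-1}\psi_{m-j}\Big|=\alpha\,\Big|\mathbb E_Z\sum_{j=1}^{\min(Z,M)}\psi_{m-j}\Big|\le k^{\kappa+o(1)}\sqrt\alpha=\negl .
\end{equation}

Put $d^i_m=x^i_m-x^i_\circ$ and $W^i_m=\tau_i\KL(x^i_\circ\|x^i_m)$. By \eqref{eq:gibbs}, $W^i_m=\Phi_{\tau_i}(q^i_m)-x^i_\circ\cdot q^i_m-\tau_iH(x^i_\circ)$, which is bounded. From \eqref{eq:rec} and \eqref{eq:phi},
\[
\frac{W^i_{m+1}-W^i_m}{\alpha^i}=d^i_m\cdot G^i_s(e_n)d^{-i}_m-\tau_i\,d^i_m\cdot(\log x^i_m-\log x^i_\circ)+d^i_m\cdot\omega^i_m+\negl .
\]
By Pinsker's inequality, the subtracted term is at least $W^i_m+\tau_i\|d^i_m\|_1^2/2$. The bilinear terms of the two players sum to at most $\tmin\|d^1_m\|_1\|d^2_m\|_1$, so the squares absorb them.

Assume without loss of generality that $\alpha^1\le\alpha^2$, and let $Y_m=W^1_m+(\alpha^1/\alpha^2)W^2_m$. Then
\[
Y_{m+1}\le(1-\alpha^1)Y_m+\alpha^1\big(d^1_m\cdot\omega^1_m+d^2_m\cdot\omega^2_m+\negl\big).
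\]
The noise is a bounded linear combination of the sequences $\psi$, and $\alpha^1N_n(s)$ grows polynomially. By \eqref{eq:exp}, $Y_m$ is negligible for $m\ge N_n(s)/2$, and hence so is $d^1_m$.

From that index on, \eqref{eq:rec} moves $q^2_m$ toward the constant $G^2_s(e_n)x^1_\circ$, up to noise and negligible terms. By \eqref{eq:exp} again, $q^2_m$ is negligibly close to this constant for $m\ge N_n(s)$. So $d^2_m$ is negligible as well. These indices cover block $n+1$, where the actual strategies differ negligibly from $x^i_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logit}]
In this proof, constants may depend on $L$. Write $(x,y)$ for the logit equilibrium, $(x_*,y_*)$ for $\pi_{*,s}$, and $G=G^1_s$. Up to multiples of the all-ones vector,
\begin{equation}\label{eq:logit}
\tau_1\log x=(G+E^1)y,\qquad\tau_2\log y=(-G^T+E^2)x,
\end{equation}
where $E^i=G^i_s(e)-G^i_s$ satisfies $\|E^i\|\le L\theta<\tmin/2$.

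\emph{Step 1: uniqueness and smoothness.} Subtract the equations for two solutions, pair them with $x-x'$ and $y-y'$, and add. This gives
\[
\tau_1\|x-x'\|_1^2+\tau_2\|y-y'\|_1^2\le\tmin\|x-x'\|_1\|y-y'\|_1,
\]
so the solutions coincide. The linearization of \eqref{eq:logit} in a direction $\dot e$ is, again up to constants,
\begin{equation}\label{eq:lin}
\tau_1\,\dot x/x=(G+E^1)\dot y+\dot E^1y,\qquad\tau_2\,\dot y/y=(-G^T+E^2)\dot x+\dot E^2x .
\end{equation}
Let $|\dot x|^2=\sum_a\dot x[a]^2/x[a]\ge\|\dot x\|_1^2$, define $|\dot y|$ likewise, and put $\Sigma=\tau_1|\dot x|^2+\tau_2|\dot y|^2$. Pairing \eqref{eq:lin} with $\dot x$ and $\dot y$ gives $\Sigma\le\Sigma/2+2\|\dot e\|\sqrt{\Sigma/\tmin}$. Thus
\begin{equation}\label{eq:dot}
|\dot x|\le4\|\dot e\|/\sqrt{\tau_1\tmin},\qquad|\dot y|\le4\|\dot e\|/\sqrt{\tau_2\tmin}.
\end{equation}
Taking $\dot e=0$ shows that the linearization is nonsingular, so the implicit function theorem applies.

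\emph{Step 2: a first estimate.} Adding \eqref{eq:fine} over the players and using \eqref{eq:crude} gives
\[
\KL(x_*\|x)\le C\tau_2\ell,\qquad\KL(y_*\|y)\le C\tau_1\ell .
\]
So $x$ and $y$ are within $C\sqrt\eta$ of $x_*$ and $y_*$, and they are bounded below on the respective supports. By Jensen's inequality, the mass of $y$ outside the support of $y_*$ is at most $\KL(y_*\|y)$, and likewise for $x$. Consequently
\begin{equation}\label{eq:chi}
\sum_b\frac{(y[b]-y_*[b])^2}{y[b]}\le C\tau_1\ell ,
\end{equation}
and symmetrically for $x$.

Recall that $Gy_*\le0\le G^Tx_*$, while $\max Gy\ge0$. If $(Gy_*)[a]<0$, then action $a$ is worse than the best one against $y$ by a constant $c_0>0$. Hence $x[a]\le\exp(-c_0/\tau_1)\le\exp(-c_0\ell/\eta)$. For small $\eta$, this and its counterpart give
\begin{equation}\label{eq:tiny}
(Gy_*)[a]\ne0\Rightarrow x[a]\le\tmin^4,\qquad(G^Tx_*)[b]\ne0\Rightarrow y[b]\le\tmin^4 .
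\end{equation}

\emph{Step 3: contraction.} Let $\|\dot e\|=1$. The derivative of $F(e)[1,s]$ is
\[
x^T\dot E^1y+\big(\dot x^TE^1y+x^TE^1\dot y\big)+\dot x^TGy+x^TG\dot y .
\]
In absolute value, the first term is at most $\gamma$, and the bracket is at most $8L\eta$ by \eqref{eq:dot}. Write $\dot x^TGy=\dot x^TGy_*+(y-y_*)\cdot G^T\dot x$. Since $|\dot x[a]|\le\sqrt{x[a]}\,|\dot x|$, \eqref{eq:tiny} bounds the first part by $C\tmin$. In the second part, substitute $G^T\dot x$ from \eqref{eq:lin}. Cauchy--Schwarz, \eqref{eq:dot} and \eqref{eq:chi} then bound it by
\[
\tau_2|\dot y|\sqrt{C\tau_1\ell}+C\|y-y_*\|_1\le C\sqrt{\theta/\tmin}+C\sqrt\eta\le C\sqrt\eta .
\]
The term $x^TG\dot y$ and the second player are symmetric. The derivative of $F$ thus has norm at most $\gamma+C\sqrt\eta\le(1+\gamma)/2$.

\emph{Step 4: the sharp distance.} Let $d=x-x_*$, let $I$ be the support of $x_*$, and put
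\[
Z=\{b:(G^Tx_*)[b]=0\},\qquad B=\{b:y[b]>\tmin^4\}.
\]
By Step 2, $\operatorname{supp}y_*\subset B\subset Z$. By \eqref{eq:logit}, the entries $(G^Tx)[b]$ with $b\in B$ differ from one another by at most $4\tau_2\ell+2L\theta\le C\eta$. Their $y_*$-average is $x^TGy_*=O(\tmin^4)$, so all of them are $O(\eta)$. Actions outside $B$ have smaller probabilities, so \eqref{eq:logit} gives $(G^Tx)[b]\ge-C\eta$ for them. Also, $0\le d[a]\le C\eta$ outside $I$. Hence $d$ violates by at most $C\eta$ the homogeneous system
\[
\textstyle\sum_au[a]=0,\qquad u=0\text{ outside }I,\qquad G^Tu=0\text{ on }B,\qquad G^Tu\ge0\text{ on }Z .
\]
There are finitely many possible sets $B$, so Hoffman's bound gives a solution $u$ with $\|u-d\|\le C\eta$.

For small $t>0$, $x_*+tu$ lies in $X^1_s$. Since $x_*$ maximizes entropy there, $\sum_Iu[a]\log x_*[a]\ge0$. On the other hand, \eqref{eq:logit} gives
\[
|u\cdot\log x|\le C\|u\|(\tmin^4+\theta)/\tau_1\le C\eta\|u\| .
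\]
On $I$ we have $\log x[a]-\log x_*[a]=\lambda_ad[a]$ with $1\le\lambda_a\le C$. Therefore
\[
\|u\|^2-C\eta\|u\|\le\sum_I\lambda_au[a]d[a]\le C\eta\|u\| .
\]
It follows that $\|u\|\le C\eta$ and $\|d\|\le C\eta$. The same argument applies to $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Write $k=k_n$. Since $\|e_n\|\le2D$, we may assume $\delta\le2D$.

\emph{Step 1: the lower bound.} Fix $\zeta>0$. Over the blocks starting in $[t,t^{1+\zeta})$, each counter grows from at most $2t$ to at least $t^{1+\zeta/2}$ when $t$ is large. As $\liminf c\beta^i_{s,c}>0$, these blocks form a round for the weights $h^i_\nu(s)$. Since $\zeta$ is arbitrary, the number of disjoint rounds within $[k^{1/2},k^{3/4}]$ tends to infinity. Apply Lemma~\ref{lem:comp} to $-e^i$, using \eqref{eq:slow}. For $k^{3/4}\le k_\nu\le k$ we get
\[
e^i_\nu\ge-d,\qquad d:=\frac{\delta}{1-\gamma}+o(1)M_n+\negl ,
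\]
with nonnegative error terms. Then also $f^i_\nu\ge-\gamma d-\delta\ge-d$.

\emph{Step 2: shared value step sizes.} In case (b), \eqref{eq:slow} and \eqref{eq:flow} allow us to apply Lemma~\ref{lem:comp} to $\pm(e^1+e^2)$. This gives
\[
\|e^1_n+e^2_n\|\le o(1)\max_{J_n}\|e^1_\nu+e^2_\nu\|+\negl .
\]
Both claims for this case follow, the first from Step 1 and the second from \eqref{eq:sg}.

\emph{Step 3: an inequality for subsets.} In case (a), fix $\sigma'\in(\rho_4,1)$ and consider the blocks starting in $[k-k^{\sigma'},k]$. For $j=(i,s)$, let $w_j$ be the reciprocal of the value step size at the start of this window, and let $N_j=N_\nu(s)$. The vectors $z_\nu=e_\nu+d$ and $\tilde f_\nu=f_\nu+d$ are nonnegative and bounded. By \eqref{eq:slow} and \eqref{eq:flow},
\begin{align*}
w_j(z_{\nu+1}[j]-z_\nu[j])&=N_j(\tilde f_\nu[j]-z_\nu[j]+\negl),\\
\tilde f^1_\nu+\tilde f^2_\nu&=\gamma P_\nu(z^1_\nu+z^2_\nu)+2(1-\gamma)d+\negl .
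\end{align*}
Let $U\subset\{1,2\}\times S$, and let $S_U$ be the set of states occurring in $U$. By nonnegativity,
\[
\sum_{j\in U}N_j\tilde f_\nu[j]\le\sum_{s\in S_U}N_\nu(s)(\tilde f^1_\nu+\tilde f^2_\nu)(s).
\]
Expand the right side. By \eqref{eq:flow}, each $z_\nu[j]$ with $j\in U$ has coefficient at most $\gamma N_j(1+\negl)$. The coefficients of the other entries total at most $2\sum_UN_j$. With the convention that an empty maximum is zero,
\begin{equation}\label{eq:cut}
\sum_{j\in U}w_j(z_{\nu+1}[j]-z_\nu[j])\le\sum_{j\in U}N_j\Big((1-\gamma)(2d-z_\nu[j])+2\max_{j'\notin U}z_\nu[j']+\negl\Big).
\end{equation}

\emph{Step 4: a Lyapunov function.} Put $w(U)=\sum_Uw_j$, $K_1=4/(1-\gamma)$ and $\Gamma=K_1^{4^{|S|}}$. Let $\varphi$ be the concave piecewise linear function with $\varphi(0)=0$ and initial slope $1$, whose slope is divided by $K_1$ at each distinct positive value of $w(U)$. Its slopes lie in $[1/\Gamma,1]$. For $z\ge0$ define
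\[
V(z)=\max_{U\ne\emptyset}\frac{\sum_{j\in U}w_jz[j]}{\varphi(w(U))},\qquad\text{so that}\qquad\|z\|\le V(z)\le\Gamma\|z\| .
\]
Write $V_\nu=V(z_\nu)$. Let $U$ attain $V_{\nu+1}$, and let $\lambda\ge V_{\nu+1}/\Gamma$ be $V_{\nu+1}$ times the left slope of $\varphi$ at $w(U)$. Compare $U$ with the sets obtained by removing or adding one index. By concavity,
\[
z_{\nu+1}[j]\ge\lambda\quad(j\in U),\qquad z_{\nu+1}[j]\le\lambda/K_1\quad(j\notin U).
\]
Since $z_\nu=z_{\nu+1}+\negl$, each bracket on the right of \eqref{eq:cut} is at most $(1-\gamma)(2d'-\lambda/2)$, where $d'=d+\negl$ is the same throughout the window.

Moreover, $\sum_UN_j/\varphi(w(U))\ge\min_jN_j/w_j\ge h$, where $h=k^{\sigma-\rho_4-o(1)}\le1$. If $V_{\nu+1}>8\Gamma d'$, then \eqref{eq:cut} gives
\[
V_\nu\ge\Big(1+\frac{(1-\gamma)h}{4\Gamma}\Big)V_{\nu+1}.
\]
If $V_n>8\Gamma d'$, this inequality propagates backward through the whole window, which has order $k^{\sigma'-\sigma}$ blocks. As $V$ is bounded, we then get $V_n\le\exp(-k^{\sigma'-\rho_4-o(1)})$. In either case $V_n\le8\Gamma d+\negl$. Since $-d\le e_n\le V_n$ entrywise, the lemma holds with $K_0=8\Gamma/(1-\gamma)$.
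\end{proof}

\section{Proof of Corollary~\ref{cor}}

(i) From every state, a path of length at most $|S|$ leads into a closed strongly connected set. By the argument for Proposition~\ref{prop:visit}, the play almost surely enters such a set. At the entrance time, the counters and estimates of its states still have their initial values. The game restricted to the set is communicating and has the same values and stage games. Conditionally on the history up to the entrance time, Theorem~\ref{thm:main} applies to it.

(ii) As in \cite{source}, absorb the opponent's randomization into the rewards and transitions. Replace him by a player with one action who shares the learner's schedules. This preserves both assumptions. In the new game, $X^i_s$ is the simplex over the best-response actions, on which the uniform distribution has maximum entropy. Theorem~\ref{thm:main} gives the claim. \qed

\end{document}
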